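# The Six Relation-Changing Modalities Are Independent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabotage, bridge and swap modalities delete, add and reverse edges of a model, and each has a local and a global version. The six resulting logics are known to be pairwise incomparable, with one case left open: whether local swap can be expressed by global swap. We show that it cannot. More generally, for each of the six operators we give a short formula that cannot be expressed with the other five together, even if the universal modality is added and only finite models are considered. Hence the 64 combinations of these operators are distinct fragments of hybrid logic, and their expressive power is ordered exactly by inclusion of their sets of operators.

## 1 Introduction

A formula of the basic modal logic is evaluated by walking through a fixed graph. Dynamic modalities allow the graph to change during the walk. The best known example is van Benthem's sabotage operator [8], which removes an edge and so describes games in which one player obstructs the other. Areces, Fervari and Hoffmann [2, 3, 4] placed it in a family of six *relation-changing* operators. An edge can be deleted, added or reversed. The change can be local, in which case the point of evaluation travels along that edge, or global, in which case the edge is arbitrary and the point stays where it is.

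This list looks redundant. Reversing an edge amounts to deleting one edge and adding another, and a local change resembles a global change combined with an ordinary step. It is natural to ask which operators can be dispensed with in the presence of the others.

Earlier work compares the operators one against one. Bisimulations for the six logics were developed in [2, 3, 4, 10], and those for global sabotage were studied further in [7]. Areces, Fervari, Hoffmann and Martel [5] (see also [6]) translated each logic into the hybrid logic $\mathcal{HL}(\mathsf E,{\downarrow})$ and showed that each is a proper fragment of it. They record in [5, Section 7] that the six fragments are pairwise incomparable, except that one direction of the comparison between the two swap operators is open. Global swap can detect unreachable edges and local swap cannot, so the question is whether global swap subsumes local swap. To our knowledge, it has not been answered since.

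In this article we answer it negatively, and we strengthen all the pairwise separations as far as the family allows: *none of the six operators can be expressed by the other five together*. This holds over finite models and in the presence of the universal modality. The separating formulas contain at most two propositional symbols and at most two occurrences of a dynamic operator.

The difficulty is that five operators give many ways to mark a state and recognize it later. We therefore use a random model in which a few changes cannot single out any state of a certain sort. We then remove some states, chosen so that only one operator notices their absence. Two of our tools are classical: extension properties of random structures, as in Fagin [9], and counting up to a threshold in Ehrenfeucht–Fraïssé games (see [11]).

Section 2 fixes the logics. Section 3 presents the models and the separating formulas, and Section 4 shows that the remaining operators cannot tell the models apart. Section 5 draws the consequences for expressive power, and Section 6 lists some open questions.

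## 2 Relation-Changing Modal Logics

Let $\mathcal O=\{\mathsf{sb},\mathsf{br},\mathsf{sw},\mathsf{gsb},\mathsf{gbr},\mathsf{gsw}\}$.

**Definition 1 (Syntax).** For $X\subseteq\mathcal O$, formulas of $\mathcal{ML}(X)$ are built from propositional symbols using the Boolean connectives, $\Diamond$, and $\langle o\rangle$ for $o\in X$. The logic $\mathcal{ML}_{\mathsf E}(X)$ also has the modality $\mathsf E$. The *depth* of a formula is the maximal nesting of modalities of all kinds.

Models are triples $\mathcal M=\langle W,R,V\rangle$ as usual. We write $u\to v$, and say that $u$ *sees* $v$, when $(u,v)\in R$. It is convenient to present the semantics of [5] in terms of moves.

**Definition 2 (Moves and semantics).** A *move* from a pointed model $\mathcal M,x$ selects a pair of states and produces a new pointed model, with the same states and valuation, as follows.

| Kind | Pair | Condition | New relation | New point |
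|---|---|---|---|---|
| $\Diamond$ | $(x,v)$ | $x\to v$ | $R$ | $v$ |
| $\mathsf E$ | $(x,v)$ | none | $R$ | $v$ |
| $\mathsf{sb}$ | $(x,v)$ | $x\to v$ | $R\setminus\{(x,v)\}$ | $v$ |
| $\mathsf{br}$ | $(x,v)$ | $x\not\to v$ | $R\cup\{(x,v)\}$ | $v$ |
| $\mathsf{sw}$ | $(x,v)$ | $x\to v$ | $(R\setminus\{(x,v)\})\cup\{(v,x)\}$ | $v$ |
| $\mathsf{gsb}$ | $(u,v)$ | $u\to v$ | $R\setminus\{(u,v)\}$ | $x$ |
| $\mathsf{gbr}$ | $(u,v)$ | $u\not\to v$ | $R\cup\{(u,v)\}$ | $x$ |
| $\mathsf{gsw}$ | $(u,v)$ | $u\to v$ | $(R\setminus\{(u,v)\})\cup\{(v,u)\}$ | $x$ |

We call the first five kinds *local* and the last three *global*. A modality applied to $\varphi$ holds at $\mathcal M,x$ if some move of its kind leads to a pointed model satisfying $\varphi$.

**Definition 3 (Expressive power).** We write $\mathcal L\le\mathcal L'$ if every formula of $\mathcal L$ is equivalent on all pointed models to a formula of $\mathcal L'$. We write $\mathcal L\le_{\rm fin}\mathcal L'$ if this holds on finite pointed models.

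We use bisimulations with a bounded number of rounds.

**Lemma 1.** *Let $Y\subseteq\mathcal O$, and let $Z_0,\dots,Z_n$ be symmetric relations between pointed models, such that related points satisfy the same propositional symbols. Suppose that for every $j>0$ and every pair in $Z_j$, each move of a kind in $Y\cup\{\Diamond,\mathsf E\}$ on one side can be answered by a move of the same kind on the other, with the results related by $Z_{j-1}$. Then pairs in $Z_j$ agree on all formulas of $\mathcal{ML}_{\mathsf E}(Y)$ of depth at most $j$.*

*Proof.* By induction on the formula. In the modal case, answer the witnessing move and apply the inductive hypothesis to the results. ∎

## 3 Models and Separating Formulas

Local bridge is easy and is treated in Section 5. The other five operators are all handled with one model.

**Definition 4 (Sorted models).** A model is *sorted* if its states are partitioned into three sorts $P$, $Q$ and $A$, where $V(p)=P$, $V(q)=Q$, and all other symbols are false everywhere.

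For $v\in A$, let $\mathrm{Out}(v)$ be the set of successors of $v$ in $P$. For $v\notin A$, put $\mathrm{Out}(v)=\emptyset$. A state $v\in A$ is *dead* if $\mathrm{Out}(v)=\emptyset$, and *live* otherwise. A move *kills* a state if it changes it from live to dead. A pair of states is *free* if it lies outside $(A\times P)\cup(Q\times Q)$.

Dead states are defined by the formula $\mathsf{dead}=\neg p\wedge\neg q\wedge\Box\neg p$.

Fix a depth $n\ge1$ and let $K=2^{8n}$. Our model is random on the free pairs. It has no dead states and no edges inside $Q$, so a move that creates either will be noticeable.

**Lemma 2.** *There is a finite sorted model $\mathcal U$ with the following properties.*

1. *There are no edges in $Q\times Q$, and $1\le|\mathrm{Out}(v)|\le K$ for all $v\in A$.*
2. *For every set $H$ of at most $3K$ states and every sort, there is a state $v\notin H$ of that sort with any prescribed choice of edges on the free pairs among $(v,v)$, $(v,h)$ and $(h,v)$, for $h\in H$. If the sort is $A$, we can also prescribe $\mathrm{Out}(v)$ to be any $F\subseteq P$ with $1\le|F|\le K$.*

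*Proof.* Let $P$ and $Q$ have $m$ elements each. For every $F\subseteq P$ with $1\le |F|\le K$, put $m$ states $v$ with $\mathrm{Out}(v)=F$ into $A$. Put no edges in $Q\times Q$, and make each free pair an edge independently with probability $1/2$.

A requirement in item 2 has at least $m-3K$ candidates $v$. Each succeeds with probability at least $2^{-6K-1}$, and these events are independent because they concern disjoint sets of pairs. So the requirement fails with probability at most $(1-2^{-6K-1})^{m-3K}$. For fixed $K$, the number of states and the number of requirements are bounded by polynomials in $m$. Hence, for large $m$, all requirements hold simultaneously with positive probability. ∎

Fix such a model, and two distinct states $b,c\in P$.

**Definition 5 (Forbidden states).** A state $v$ of $\mathcal U$ is *$o$-forbidden* in the following cases.

- $o=\mathsf{sw}$: $\mathrm{Out}(v)=\{b\}$ and $b\to v$.
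- $o=\mathsf{gsb}$: $|\mathrm{Out}(v)|=1$, $b\to v$ and $c\to v$.
- $o=\mathsf{gsw}$: $|\mathrm{Out}(v)|=1$, and exactly one of $b,c$ lies in $\mathrm{Out}(v)\cup\{u\mid u\to v\}$.
- $o=\mathsf{gbr}$: $v\in Q$, $b\to v$ and $c\to v$.

No state is $\mathsf{sb}$-forbidden. We write $\mathcal U_o$ for the submodel of $\mathcal U$ induced by the states that are not $o$-forbidden.

States of $P$ are never forbidden, so $\mathcal U_o$ still satisfies item 1 of Lemma 2.

Using Lemma 2, choose $r\in A$ with $\mathrm{Out}(r)=\{b,c\}$. This state is never forbidden. Choose also irreflexive states $r_0,r_1\in A$ with $\mathrm{Out}(r_0)=\mathrm{Out}(r_1)=\{b\}$, $b\not\to r_0$ and $b\to r_1$. Our examples are the following.

| $o$ | $\varphi_o$ | True at | False at |
|---|---|---|---|
| $\mathsf{sb}$ | $\langle\mathsf{sb}\rangle\Diamond\mathsf{dead}$ | $\mathcal U,r_1$ | $\mathcal U,r_0$ |
| $\mathsf{sw}$ | $\langle\mathsf{sw}\rangle\langle\mathsf{sw}\rangle\Diamond\mathsf{dead}$ | $\mathcal U,b$ | $\mathcal U_{\mathsf{sw}},b$ |
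| $\mathsf{gsb}$ | $\langle\mathsf{gsb}\rangle\Box(p\to\Diamond\mathsf{dead})$ | $\mathcal U,r$ | $\mathcal U_{\mathsf{gsb}},r$ |
| $\mathsf{gsw}$ | $\langle\mathsf{gsw}\rangle(\Diamond(p\wedge\Diamond\mathsf{dead})\wedge\Diamond(p\wedge\neg\Diamond\mathsf{dead}))$ | $\mathcal U,r$ | $\mathcal U_{\mathsf{gsw}},r$ |
| $\mathsf{gbr}$ | $\langle\mathsf{gbr}\rangle\Box(p\to\Diamond(q\wedge\Diamond q))$ | $\mathcal U,r$ | $\mathcal U_{\mathsf{gbr}},r$ |

*Table 1: Separating formulas and models.*

**Lemma 3.** *The formulas have the truth values stated in Table 1.*

*Proof.* Initially no state is dead. For $o\ne\mathsf{sb}$, Lemma 2 shows that $\mathcal U$ contains an $o$-forbidden state.

$o=\mathsf{sb}$: The only local deletion from $r_i$ that kills a state is that of $(r_i,b)$. It kills $r_i$ and moves to $b$, which sees $r_i$ exactly when $i=1$.

$o=\mathsf{sw}$: If $v$ is forbidden, swapping $(b,v)$ and then $(v,b)$ leaves $v$ dead and seen by $b$. Conversely, suppose that the formula holds at $b$. The first swap, of some $(b,v)$, kills nothing. The second can kill only $v$, and only if $v\in A$ and $\mathrm{Out}(v)\cup\{b\}$ was a singleton initially. Thus $\mathrm{Out}(v)=\{b\}$, and $v$ is forbidden.

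$o=\mathsf{gsb}$ or $\mathsf{gsw}$: After one move $r$ still has a successor in $P$, so either formula requires a dead state. The move must therefore act on an edge $(v,z)$ with $\mathrm{Out}(v)=\{z\}$. Afterwards $v$ is the only dead state, and $\mathrm{Out}(r)$ is still $\{b,c\}$. A deletion preserves the predecessors of $v$, while a swap adds $z$ to them. In both cases the move witnesses $\varphi_o$ exactly when $v$ is $o$-forbidden.

$o=\mathsf{gbr}$: The added edge must be some $(v,z)\in Q\times Q$. Then $v$ is the only state satisfying $q\wedge\Diamond q$, and the move is a witness exactly when both $b$ and $c$ see $v$. ∎

## 4 Views and Bisimulations

Fix $o\in\mathcal O\setminus\{\mathsf{br}\}$ for this section. We show that, without $o$, a formula of depth $n$ depends only on a small part of the model. This part consists of the current point, the states that have become noticeable, and the set $\mathrm{Out}$ of the current point. Crucially, it does not record which states are $b$ and $c$.

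**Definition 6 (Positions and views).** An *$i$-position* is a pointed model $\mathcal N,x$ obtained by a sequence of at most $i$ moves, starting from any state of $\mathcal U$ or of $\mathcal U_o$. We fix such a sequence and call the states in its selected pairs *touched*.

A state of $\mathcal N$ is *exposed* if it is dead or is an endpoint of an edge in $Q\times Q$. The *core* $S$ consists of $x$ and the exposed states.

The *profile* of $z\in\mathrm{Out}(x)$ records which of the pairs $(z,z)$, $(z,u)$ and $(u,z)$, for $u\in S$, are edges. **If $o=\mathsf{sb}$, the pair $(z,x)$ is left out of the profile.** A *class* is the set of all elements of $\mathrm{Out}(x)$ with a given profile.

The *view* consists of the pointed submodel induced by $S$, together with the size of the class of each profile.

At most $2i$ states are touched, and the edges at an untouched state are as in the starting model. In particular, all exposed states are touched. Note also that $S\cap P\subseteq\{x\}$ and $S\cap\mathrm{Out}(x)=\emptyset$.

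Two numbers *agree up to $t$* if they are equal or both at least $t$. Agreement up to $t$ is preserved by sums.

**Definition 7 (Similarity).** Let $t\ge1$. Positions $\mathcal N,x$ and $\mathcal N',x'$ are *$t$-similar* if there is an isomorphism $f:S\to S'$ between the submodels induced by their cores, with $f(x)=x'$, such that the sizes of classes corresponding under $f$ agree up to $t$.

Such an $f$ matches exposed states with exposed states. Indeed, all edges in $Q\times Q$ lie inside the cores, and $\mathrm{Out}(x)$ is empty if and only if $\mathrm{Out}(x')$ is.

When the core grows, classes split. The following standard observation lets us match the splitting.

**Lemma 4.** *If the sizes of finite sets $C$ and $C'$ agree up to $16s$, then every partition of $C$ into at most 16 parts is matched by a partition of $C'$ in which corresponding sizes agree up to $s$.*

*Proof.* This is clear if $|C|=|C'|$. Otherwise, fix a part of $C$ of size at least $s$. Match every other part, of size $k$ say, with $\min(k,s)$ elements of $C'$. At least $s$ elements remain for the fixed part. ∎

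We can now prove the main lemma.

**Lemma 5.** *Let $i<n$ and $1\le s\le16^{n-1}$. If two $i$-positions are $16s$-similar, then every move of a kind other than $o$ from one of them can be answered by a move of the same kind from the other, so that the results are $s$-similar.*

*Proof.* Let the move be made from $\mathcal N,x$, and let $f:S\to S'$ witness similarity with $\mathcal N',x'$. We first describe how states of $\mathcal N'$ are chosen.

*Fresh states.* A *fresh* state is one supplied by Lemma 2, where $H$ consists of $b$, $c$, $x'$, the touched states of $\mathcal N'$, the elements of $\mathrm{Out}(x')$, and the fresh states already chosen for this answer. An answer uses at most $K+1$ fresh states, so
$$|H|\le3+2n+(K+n)+K\le3K.$$
A fresh state that is not $o$-forbidden belongs to $\mathcal N'$. Being untouched, it has the prescribed edges there. We must therefore check that our fresh states in $A\cup Q$ are not forbidden.

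*Partners.* We give any $z\in S\cup P\cup Q$ a *partner* $z'$ as follows.

- If $z\in S$, let $z'=f(z)$.
- If $z\in\mathrm{Out}(x)$, take $z'\in\mathrm{Out}(x')$ with the corresponding profile.
- Otherwise, take a fresh $z'$ of the same sort, copying the loop at $z$ and its edges to and from $S$.

The last choice is possible because the pairs involved that are not free are non-edges on both sides. For $z\in P$, such a pair starts at a dead state or at the current point. For $z\in Q$, it lies in $Q\times Q$, and neither $z$ nor $z'$ is exposed. In the case $z\in Q$, at least one of $b,c$ is outside $S'$. We prescribe that it does not see $z'$, so $z'$ is not forbidden.

Put $T=S\cup\{z\}$ and $T'=S'\cup\{z'\}$. The extension of $f$ by $z\mapsto z'$ is an isomorphism $T\to T'$, with one possible exception: if $o=\mathsf{sb}$ and $z\in\mathrm{Out}(x)$, it may fail on $(z,x)$. In that situation we call $(z,x)$ the *exceptional pair*. After removing $z$ and $z'$, corresponding class sizes agree up to $16s-1\ge s$. We will use the following fact.

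> (∗) A move on a non-exceptional pair inside $T$ can be copied inside $T'$. Afterwards the map is still an isomorphism, except possibly on the exceptional pair. All exposed states lie in $T$ and $T'$, and they correspond under the map.

Only the last sentence needs checking. All edges in $Q\times Q$ still lie inside $T$ and $T'$, and states of $A$ outside these sets remain live. The only state of $T\cap A$ that can have a successor in $P\setminus T$ is $x$, and it has one exactly when $x'$ has one in $P\setminus T'$. Finally, the exceptional pair lies in $P\times A$ and has no bearing on exposure.

We now go through the moves. A local move from $x$ to itself changes at most the loop at $x$, and is answered by the same move at $x'$. Six cases remain.

**Case 1: a local move to $v\in S\cup P\cup Q$, with $v\ne x$.** Copy the move using a partner of $v$. Before the move, $v$ was dead or outside $A$, so afterwards $\mathrm{Out}(v)\subseteq\{x\}$, and likewise on the other side. By (∗), the new views lie inside $T$ and $T'$, and only the exceptional pair $(v,x)$ could distinguish them.

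If that pair is exceptional, then $x\to v$ and $o=\mathsf{sb}$, so the move has kind $\Diamond$, $\mathsf E$ or $\mathsf{sw}$. With the first two kinds, $x$ and $x'$ stay live and leave the views. With the third, the exceptional pair becomes an edge on both sides. Hence the new views are isomorphic.

**Case 2: a local move to $v\in A\setminus S$.** The state $v$ is live, and the move does not change the set $D$ of exposed states. The new core is $D\cup\{v\}$, of size at most $2n-1$. Say that the move *carries* $x$ if it is a swap and $x\in P$. In that case $x$ belongs to $\mathrm{Out}(v)$ after the move.

From each class of the new view, of size $k$ say, select $\min(k,s)$ elements, including $x$ if it is carried. The selected set $F$ satisfies
$$1\le|F|\le 2\cdot4^{2n-1}s\le K.$$
Represent a carried $x$ by $x'$. Represent every other $z\in F$ by a fresh $z'\in P$, copying its loop and its edges to and from $D$. This is possible because the pairs involved that are not free start at dead states. Note that if $x\in F$ is not carried, it too receives a fresh representative.

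Let $F'$ be the set of representatives. Choose a fresh $v'\in A$ with $\mathrm{Out}(v')=F'$ such that:

- the loop at $v'$ and the free pairs between $v'$ and $S'$ copy those of $v$ *before* the move;
- a fresh $z'\in F'$ sees $v'$ exactly when $z$ sees $v$ *after* the move.

The pair $(x',v')$ is free, so we can make a move of the same kind to $v'$. The new cores are isomorphic, and each element of $F'$ has the profile of the element it represents. For a carried $x$, this uses the fact that the swap leaves $v\to x$ and $x\not\to v$, and likewise for $x'$ and $v'$. Thus the results are $s$-similar.

It remains to keep $v'$ from being forbidden. The only element of $S'\cup F'$ that can be $b$ or $c$ is $x'$. So at most one of the pairs $(b,v')$ and $(c,v')$ has been prescribed.

- If $o=\mathsf{sw}$, nothing is carried, so $b\notin F'$.
- If $o=\mathsf{gsb}$, make an unprescribed one of these pairs a non-edge.
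- If $o=\mathsf{gsw}$, make both pairs edges or both non-edges. Then $v'$ could be forbidden only if both are non-edges and $F'=\{x'\}\subseteq\{b,c\}$. But $x'\in F'$ means that $x$ is carried, and then $x'\to v'$ was prescribed.

For the other values of $o$, no state of $A$ is forbidden.

**Case 3: a global move that kills some $e\notin S$.** The move deletes or swaps the only edge from $e$ to $P$, and the new core is $S\cup\{e\}$. Each class splits according to which of its elements see $e$ after the move. Split the classes of $\mathrm{Out}(x')$ correspondingly, using Lemma 4.

It suffices to kill a fresh $e'\in A$ by a move of the same kind, so that the following requirements hold afterwards:

- the loop at $e'$ and the free pairs between $e'$ and $S'$ copy those of $e$ after the move;
- the predecessors of $e'$ in $\mathrm{Out}(x')$ are those given by the splitting.

If these requirements do not decide $(b,e')$ or $(c,e')$, require that pair to be a non-edge.

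The default answer takes a fresh $z'\in P$ and a fresh $e'$ with $\mathrm{Out}(e')=\{z'\}$ and the required edges, and then deletes or swaps $(e',z')$. As $z'\notin\{b,c\}$, this $e'$ would be forbidden in only two situations. In those we choose differently.

- *$o=\mathsf{gsb}$, and both $b$ and $c$ must see $e'$.* The move is then a swap. Choose $e'$ with $\mathrm{Out}(e')=\{b\}$, with $b\not\to e'$, and with all other edges as required. It is not forbidden. Swapping $(e',b)$ kills it and supplies the missing edge $b\to e'$.
- *$o=\mathsf{gsw}$, and exactly one of $b,c$ must see $e'$.* The move is then a deletion. By symmetry, suppose that $b$ must see $e'$. Choose $e'$ with $\mathrm{Out}(e')=\{c\}$ and the required edges. It is not forbidden, since $b$ is a predecessor and $c\in\mathrm{Out}(e')$. Delete $(e',c)$.

**Case 4: a global bridge on $(u,v)\in Q\times Q$.** Here $o\ne\mathsf{gbr}$, so no state of $Q$ is forbidden. The new core is $S\cup\{u,v\}$. Each class splits into at most 16 parts, according to the edges to and from the endpoints outside $S$. Split the classes of $\mathrm{Out}(x')$ correspondingly.

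For each endpoint outside $S$, choose a fresh state of $Q$ that copies its edges to and from $S$, and whose edges to and from $\mathrm{Out}(x')$ follow the splitting. The only pairs involved that are not free lie in $Q\times Q$, and they are non-edges on both sides before the move. Adding the corresponding edge gives $s$-similar results.

**Case 5: a global move on a pair inside $S\cup\{z\}$, for some $z\in P$.** If the pair is exceptional, the move leaves the view unchanged: $(z,x)$ is not recorded, and a swap only adds the edge $(x,z)$, which is already present. We then answer as in Case 6.

Otherwise, copy the move using a partner of $z$. By (∗), the new cores are corresponding subsets of $S$ and $S'$. Moreover, $z$ belongs to the new $\mathrm{Out}(x)$ exactly when $z'$ belongs to the new $\mathrm{Out}(x')$, and in that case their profiles correspond. Apart from $z$ and $z'$, the new classes are unions of corresponding old classes. Their sizes therefore agree up to $s$.

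**Case 6: any other global move.** Since Case 5 does not apply, the pair consists of two distinct states of $P$, or it has an endpoint in $(A\cup Q)\setminus S$. So the move changes neither $\mathrm{Out}(x)$ nor any pair recorded in the view, and it makes no dead state live. It kills no state, by the exclusion of Case 3. It changes no edge in $Q\times Q$, because existing edges of this kind lie inside $S$ and additions fall under Case 4. Hence the view is unchanged.

To answer, choose two fresh states of $P$, joined by an edge or a non-edge as the kind of move requires, and make the move on that pair. This leaves the other view unchanged as well. ∎

## 5 Comparing Expressive Power

We complete the list of separating formulas by putting $\varphi_{\mathsf{br}}=\langle\mathsf{br}\rangle\top$.

**Theorem 1.** *For every $o\in\mathcal O$, the formula $\varphi_o\in\mathcal{ML}(\{o\})$ is not equivalent over finite pointed models to any formula of $\mathcal{ML}_{\mathsf E}(\mathcal O\setminus\{o\})$.*

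*Proof.* Let $\psi\in\mathcal{ML}_{\mathsf E}(\mathcal O\setminus\{o\})$ have depth at most $n$, where $n\ge1$.

Suppose first that $o\ne\mathsf{br}$, and build the models of Section 3 for this $n$. Let $Z_j$ relate the $(n-j)$-positions that are $16^j$-similar. By Lemma 5, these relations satisfy the hypotheses of Lemma 1 for $Y=\mathcal O\setminus\{o\}$.

The two pointed models in row $o$ of Table 1 have no exposed states, and their views are isomorphic. For $o\ne\mathsf{sb}$, this holds because they have the same point and the same set $P$. For $o=\mathsf{sb}$, it holds because the pair $(b,r_i)$ is left out of the profile. So they agree on $\psi$, while by Lemma 3 they disagree on $\varphi_o$.

For $o=\mathsf{br}$, take the model with empty valuation and
$$W=\{0,\dots,2n+1\},\qquad R=(W\times\{0,\dots,n\})\cup(\{0\}\times W).$$
A move removes at most one edge and adds at most one edge. After at most $n$ moves, every state therefore has a successor and some pair is a non-edge. So moves of all kinds other than $\mathsf{br}$ remain available at every state.

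Let $Z_j$ relate any two pointed models reached from states of this model in at most $n-j$ moves. By Lemma 1, the states $0$ and $1$ agree on $\psi$. But $\varphi_{\mathsf{br}}$ is false at $0$ and true at $1$. ∎

This determines every comparison between combinations of the six operators.

**Corollary 1.** *For $X,Y\subseteq\mathcal O$, the following are equivalent:*

1. $X\subseteq Y$;
2. $\mathcal{ML}(X)\le\mathcal{ML}(Y)$;
3. $\mathcal{ML}(X)\le_{\rm fin}\mathcal{ML}_{\mathsf E}(Y)$.

*Proof.* Clearly 1 implies 2, and 2 implies 3. If $o\in X\setminus Y$, then $\varphi_o$ refutes 3 by Theorem 1. ∎

In particular, we obtain the comparison left open in [5].

**Corollary 2.** *Local swap logic and global swap logic are incomparable in expressive power, both over all models and over finite models.*

Finally, we place these logics inside hybrid logic. In $\mathcal{HL}(\mathsf E,{\downarrow})$, the binder ${\downarrow}k$ makes the nominal $k$ name the current state. Sentences of this logic express exactly the first-order properties of pointed models (see [1]). The strict inclusion proved in [5] for single operators extends easily to all six together.

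**Theorem 2.** *We have $\mathcal{ML}_{\mathsf E}(\mathcal O)\le\mathcal{HL}(\mathsf E,{\downarrow})$, but no formula of $\mathcal{ML}_{\mathsf E}(\mathcal O)$ is equivalent to ${\downarrow}k.\Diamond k$ over finite pointed models.*

*Proof.* The inclusion follows from the first-order translation of [4]. One carries along a formula defining the current relation. Each modality quantifies over its selected pair, tests the condition in Definition 2, and updates that formula accordingly.

For the second claim, take $W=\{0,\dots,2n+1\}$, $R=W\times\{0,\dots,n\}$ and the empty valuation. After at most $n$ moves, every state has both a successor and a non-successor, so moves of all kinds are available. As in the last part of the proof of Theorem 1, all states agree on formulas of depth at most $n$. However, ${\downarrow}k.\Diamond k$ holds at $0$ and fails at $n+1$. ∎

## 6 Final Remarks

The six relation-changing operators generate 64 different proper fragments of $\mathcal{HL}(\mathsf E,{\downarrow})$, ordered as the subsets of a six-element set. The same order holds over finite models.

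The examples also show why the apparent redundancies fail. A local swap leaves an edge back to the very state just visited, while a step followed by a global change may attach that edge to a look-alike. A local deletion preserves the information of whether the converse edge was present, and a swap erases it.

Our models have out-degrees that grow with the depth of the formula to be refuted. We have not determined which inclusions appear over models of bounded width, one of the classes considered in [5]. We also do not know whether all six operators remain independent in the language without propositional symbols.
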